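\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}

\title[A logarithmic time horizon for learned potentials]{A worst-case logarithmic time horizon for learned potentials in molecular dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Plech\'a\v c, Sandberg and Szepessy proved that random feature potentials with $K$ nodes and $J$ data points approximate canonical correlation observables at the rate $(K^{-1}+J^{-1/2})^{1/2}$. Their constant grows exponentially with the correlation time. We show that under their hypotheses no method with an algebraic rate in $J$ avoids this growth. For two or more particles and any finite $r\ge2$, we construct one confining $C^r$ potential and one compactly supported $C^r$ observable such that, along a geometric sequence of times $t$, perturbations of the potential of $C^r$ norm at most $e^{-ct}$ change the autocorrelation by at least $t^{-\kappa}$. Hence every method that uses $J$ energy and force evaluations has, for some nearby potential, an error of at least a power of $1/\log J$ at a time $\mathcal O(\log J)$. If the potential and one of the two observables may depend on $t$, with uniformly bounded derivatives, the change is of order one. The potentials are specially designed to produce an exact echo of a chaotic motion.
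\end{abstract}

\maketitle

\section{Learned potentials at long correlation times}

Machine learned potentials are used to compute time correlation functions at times when the individual trajectories have lost all accuracy. The hope behind this practice is that the average over thermal initial data cancels the exponential instability of the trajectories. The convergence theorem of Huang, Plech\'a\v c, Sandberg and Szepessy \cite{HPSS} for random feature potentials uses no such cancellation, and it is stated for a fixed time. We show that the cancellation can fail under the hypotheses of that theorem.

Fix an inverse temperature $\beta>0$. Let $V:\R^{3n}\to\R$ have a bounded Hessian, with $e^{-\beta V}$ integrable. Write $z=(x,p)$ and let $\Phi^V_t$ be the flow of
\[
\dot x=p,\qquad \dot p=-\nabla V(x).
\]
This flow preserves the Gibbs probability density $\mu^V\propto e^{-\beta(|p|^2/2+V(x))}$. The correlation observable of two bounded functions $A,B$ is
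\begin{equation}\label{corr}
\CC^V_{AB}(t):=\int_{\R^{6n}}A\big(\Phi^V_t(z)\big)B(z)\,\mu^V(z)\dd z .
\end{equation}
We denote by $\|\cdot\|_{C^r}$ the supremum norm of the derivatives of orders $0,\dots,r$.

The setting of \cite{HPSS} is as follows. Let $\chi_0,\chi_1$ be smooth cutoff functions supported in balls, with $\chi_1=1$ on the support of $\chi_0$. The outer part $v_e=(1-\chi_0)V$ is known. The inner part $v=\chi_1V$ is approximated by a combination $\bar v$ of $K$ exponentials $e^{\mathrm i\omega_k\cdot x}$, whose frequencies are drawn from a density $\rho$. The amplitudes come from a regularized least squares fit to $v$ and $\nabla v$ at $J$ independent Gibbs samples. Let $\bar\CC_{AB}$ be the correlation observable of the learned potential $\mathrm{Re}(\chi_0\bar v)+v_e$. Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $\rho_*$ be the probability density proportional to $|\widehat v|\langle\omega\rangle$. The hypotheses are bounds on
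\begin{equation}\label{hyp}
\begin{gathered}
\|\nabla v_e\|_{C^1},\qquad \int e^{-\beta v_e}\dd x,\qquad \|A\|_{C^2},\qquad \|B\|_{L^\infty},\\
\int|\widehat v|\langle\omega\rangle\dd\omega,\qquad \sup\frac{\rho_*}{\rho},\qquad \int|\omega|^4\rho\dd\omega ,
\end{gathered}
\end{equation}
and \cite[Theorem 1.1]{HPSS} then gives
\begin{equation}\label{upper}
\big|\CC^V_{AB}(t)-\E[\bar\CC_{AB}(t)]\big|\le Ce^{\gamma t}\big(K^{-1}+J^{-1/2}\big)^{1/2}.
\end{equation}
We have written out the dependence on $t$. Time enters the proof in \cite{HPSS} only through an integral over $[0,t]$ and a bound on $\nabla(A\circ\Phi^V_s)$, so Gr\"onwall's inequality allows $\gamma=2+\|\mathrm{Hess}\,V\|_{L^\infty}$. For $K\ge J^{1/2}$ the error is thus $\mathcal O(J^{-1/8})$ up to the time $(8\gamma)^{-1}\log J$.

Can $e^{\gamma t}$ be replaced by a polynomial, or at least by a subexponential function, when both observables are smooth? Our first theorem gives a fixed system for which the correlation observable itself is exponentially unstable.

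\begin{theorem}\label{thm:main}
Let $n\ge2$ and $r\ge2$ be integers. There are positive constants $R,t_0,c,\kappa$, a potential $V\in C^r(\R^{3n})$ with $V(x)=|x|$ for $|x|\ge R$, and a compactly supported $A\in C^r(\R^{6n})$ with the following property. For every sufficiently large integer $m$ and $t_m:=2^mt_0$, there are at least $e^{ct_m}$ functions $W\in C_c^\infty(\{|x|<R\})$, with pairwise disjoint supports, each of which satisfies
\begin{equation}\label{main}
\|W\|_{C^r}\le e^{-ct_m}\qquad\text{and}\qquad
\CC^V_{AA}(t_m)-\CC^{V+W}_{AA}(t_m)\ge t_m^{-\kappa}.
\end{equation}
\end{theorem}

This yields a lower bound for all learning methods. With $V,A,R$ as in the theorem, let
\[
\mathcal P:=\big\{V+W:\ W\in C_c^r(\{|x|<R\}),\ \|W\|_{C^r}\le1\big\}.
\]
An \emph{estimator with budget $J$} receives $J$ independent Gibbs distributed positions for an unknown $\tilde V\in\mathcal P$. It may choose $J$ further points, adaptively and at random. It is told $\tilde V$ and $\nabla\tilde V$ at all these points, and it returns a number $\widehat\CC$ with $|\widehat\CC|\le\|A\|_{L^\infty}^2$. There is no limit on its computational work.

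\begin{theorem}\label{thm:learn}
For all sufficiently large $m$, every estimator with budget $J\le e^{ct_m/2}$ satisfies
\begin{equation}\label{lower}
\sup_{\tilde V\in\mathcal P}\big|\CC^{\tilde V}_{AA}(t_m)-\E_{\tilde V}[\widehat\CC]\big|\ge\tfrac13\,t_m^{-\kappa}.
\end{equation}
If $r\ge3n+6$, $\chi_0=1$ on $\{|x|\le R\}$ and $\rho\propto\langle\omega\rangle^{-3n-5}$, then the quantities \eqref{hyp} with $B=A$ are bounded uniformly on $\mathcal P$, and \eqref{lower} applies to $\widehat\CC=\bar\CC_{AA}(t_m)$ for every $K$.
\end{theorem}

For each large $J$ there is an admissible $t_m\le(4/c)\log J$, at which the error is at least a constant times $(\log J)^{-\kappa}$. On the class $\mathcal P$, the method of \cite{HPSS} therefore converges algebraically up to a small multiple of $\log J$, and no method does so up to a large multiple of $\log J$. Likewise, if some method has an error bound $\Psi(t)J^{-a}$ on $\mathcal P$, with $a>0$ and $\Psi$ nondecreasing, then $\Psi$ grows at least exponentially. To see this, take $J=\lfloor e^{ct_m/2}\rfloor$ in \eqref{lower}.

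The factor $t^{-\kappa}$ disappears if the system may depend on the time.

\begin{theorem}\label{thm:one}
Let $n\ge2$ and $r\ge2$ be integers. There are positive constants $\tau,c,C$ and an observable $A$ such that, for every sufficiently large integer $T$, there exist $V_T\in C^r(\R^{3n})$, an observable $B_T$ and $W_T\in C_c^\infty(\R^{3n})$ with
\[
\|\nabla V_T\|_{C^{r-1}}+\|A\|_{C^r}+\|B_T\|_{C^r}\le C,\qquad
\int e^{-\beta V_T}\dd x\le CT,\qquad \|W_T\|_{C^r}\le e^{-cT},
\]
and
\[
\CC^{V_T}_{AB_T}(2T\tau)-\CC^{V_T+W_T}_{AB_T}(2T\tau)\ge c .
\]
\end{theorem}

Under these bounds Gr\"onwall's inequality limits the difference at time $t$ to $Ce^{\gamma t}\|W_T\|_{C^1}$. So the worst-case time at which a perturbation of size $\varepsilon$ has an effect of order one is of the exact order $\log(1/\varepsilon)$. Unlike $\mathcal P$, the family $V_T$ does not satisfy \eqref{hyp} uniformly, since its partition function grows linearly in $T$.

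The question whether trajectory instability destroys the response of ensemble averages goes back to van Kampen \cite{vK}. Skeel \cite{Skeel} and Tupper \cite{Tupper} discuss why the statistics of molecular dynamics appear reliable far beyond the time on which trajectories are. They are concerned with time discretization of realistic systems, which we do not treat. Our theorems show that, for errors in the potential, such reliability does not follow from confinement and bounds on finitely many derivatives. Ananth and Yue \cite{AY} prove negative results for Langevin sampling with learned potentials. Their errors are small in mean but large on a rarely visited set, and the dimension tends to infinity. Here the dimension is fixed and the error is small in $C^r$.

The closest mechanism is the classical Loschmidt echo \cite{Eck,VP}, in which a chaotic flow is run forward and a perturbed flow is run backward. There the reversal is imposed from outside. In terms of \eqref{corr} it amounts to the choice $B=A\circ\Phi^V_t$, which has exponentially large derivatives. We know of no earlier example of \eqref{main} for an autonomous Newtonian system with a fixed $C^r$ observable.

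The main new step is to make the system reverse itself, exactly and on an open set of initial data, although its kinetic energy is positive and its initial energy is random. This rests on Theorem~\ref{thm:real}, which realizes any finite composition of certain shears as the time $\tau$ map of a potential well. Tao \cite{Tao} embeds general flows in potential wells as invariant submanifolds, but these have Gibbs measure zero. Kazandjian, Pozzoli and Sigalotti \cite{KPS} use shears to reach Hamiltonian maps approximately by time dependent controls.

Four ingredients are borrowed. We recover a potential from its period function by Abel inversion \cite[\S12]{LL}, in the spirit of the reflectron of mass spectrometry \cite{Mam}. The chaotic map is due to Berger and Turaev \cite{BT}. The storage of a stack in the digits of a coordinate follows Moore \cite{Moore}. The passage from disjoint bumps to a sampling lower bound is standard \cite{Novak}.

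Section~\ref{sec:tools} collects the tools, Section~\ref{sec:model} builds a discrete model of the echo, and Section~\ref{sec:proofs} proves the theorems.

\section{Overview of the tools}\label{sec:tools}

\subsection{Autocorrelations and echoes}
The invariance of $\mu^V$ gives
\begin{equation}\label{echo}
\CC^V_{AA}(t)=\|A\|^2_{L^2(\mu^V)}-\tfrac12\|A\circ\Phi^V_t-A\|^2_{L^2(\mu^V)} .
\end{equation}
The first term is stable under perturbations, since
\begin{equation}\label{ratio}
e^{-2\beta\|W\|_{L^\infty}}\le\mu^{V+W}/\mu^V\le e^{2\beta\|W\|_{L^\infty}} .
\end{equation}
We shall arrange that $\Phi_t^V$ acts on most of the support of $A$ as $f^{-l}\circ f^l$, where $f$ is a chaotic map. The perturbation will turn this into $f^{-l}\circ h\circ f^l$, with $h$ exponentially close to the identity. The last term of \eqref{echo} has a sign, so perturbed orbits that we cannot follow may be discarded.

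\subsection{Shears as time $\tau$ maps of a potential}
Write $\zeta=(\zeta_1,\zeta_2)\in\R^4$ with $\zeta_i=(w_i,u_i)$. A \emph{shear} is one of the maps
\begin{align}
w_i&\mapsto w_i+\psi(u_i),\tag{S1}\label{S1}\\
u_i&\mapsto u_i+\psi(w_i),\tag{S2}\label{S2}\\
(w_1,w_2)&\mapsto\big(w_1+\psi(u_1+u_2),\,w_2+\psi(u_1+u_2)\big),\tag{S3}\label{S3}
\end{align}
where $\psi\in C^r(\R)$ and the other variables are unchanged. The quantity at which $\psi$ is evaluated is the \emph{argument} of the shear. A \emph{circuit} is a finite sequence of shears, and we use the same word for their composition. The inverse of a circuit is a circuit. A circuit is \emph{planar} if it uses only \eqref{S1} and \eqref{S2} for one value of $i$. Every affine map of the plane with determinant one is a planar circuit.

\begin{theorem}\label{thm:real}
Let $n\ge2$, let $F$ be a circuit and let $Q\subset\R^4$ be compact. There are smooth volume preserving coordinates $(\zeta,\sigma)\in\R^4\times\R^{6n-4}$ on $\R^{6n}$, an open ball $\Sigma\subset\R^{6n-4}$, a time $\tau>0$ and a potential $V\in C^r(\R^{3n})$, equal to $|x|$ outside a ball, such that
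\[
\Phi^V_\tau(\zeta,\sigma)=(F(\zeta),\sigma)\qquad\text{for all }(\zeta,\sigma)\in Q\times\Sigma .
\]
\end{theorem}

The proof is in Section~\ref{sec:real}. Each shear is produced by one oscillation in a well of the following kind.

\begin{lemma}\label{lem:well}
Let $g\in\R$ and $R_0>0$. Let $I$ be a compact interval, contained in $(0,\infty)$ if $g=0$, and let $\delta\in C^r(I)$. For every sufficiently large $L$ there is $U\in C^r(\R)$, tending to $\infty$ at $\pm\infty$, such that
\begin{enumerate}
\item[(i)] $U(s)=gs$ for $|s|\le R_0$;
\item[(ii)] for $E\in I$, the set $\{\dot s^2/2+U(s)=E\}$ is one periodic orbit of $\ddot s=-U'(s)$, with period $L-\delta(E)$;
\item[(iii)] if $g\ge0$, there is $s_1<-R_0$ with $U(s_1)<\min I$ and $U'<0$ on $(-\infty,s_1]$.
\end{enumerate}
\end{lemma}

We call the half-line in (iii) the \emph{wall}.

\begin{proof}
By reflection we may assume $g\ge0$. Take a smooth convex $U_0$ that satisfies (i), tends to $\infty$ at $\pm\infty$ and has $\min U_0<\min I$. For $e>\min U_0$, let $P_0(e)$ be its period at energy $e$ and $X_0(e)$ its left turning point. Both are smooth, $X_0'<0$ and $X_0<-R_0$.

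Fix $e_0\in(\min U_0,\min I)$. Let $\chi$ be smooth, zero up to $e_0$, one from $\min I$ on, and with $\chi'>0$ in between. Extend $\delta$ to $C^r(\R)$ and put
\[
D:=\chi\cdot(L-\delta-P_0),\qquad
Y(e):=\frac1{\pi\sqrt2}\int_0^\infty\frac{D(e-s)}{\sqrt s}\dd s,\qquad X:=X_0-Y .
\]
Then $X$ is $C^r$ and equals $X_0$ up to $e_0$. We have $Y'=LY_1+Y_2$, where $Y_1,Y_2$ are continuous and independent of $L$, $Y_1>0$ on $(e_0,\infty)$, and $Y_1(e_0)=Y_2(e_0)=0$. Hence $X'<0$ on a neighbourhood of $e_0$ that does not depend on $L>0$. For large $L$ we also have $X'<0$ on the rest of $[e_0,\max I+1]$.

Put $s_1=X_0(e_0)$. Let $U=U_0$ to the right of $s_1$. To the left, let $U$ be the inverse of $X$ up to the height $\max I+1$, continued to $\infty$ with $U'<0$. Then (i) and (iii) hold. Since $\int_a^E((E-e)(e-a))^{-1/2}\dd e=\pi$, the period at $E\in I$ is
\[
P_0(E)+\sqrt2\int_{e_0}^E\frac{Y'(e)}{\sqrt{E-e}}\dd e=P_0(E)+\int_{e_0}^ED'(a)\dd a=L-\delta(E).\qedhere
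\]
\end{proof}

\subsection{A chaotic circuit and its sensitivity}
We use two published results on area and orientation preserving embeddings of the closed unit disc in $\R^2$.
\begin{enumerate}
\item[(a)] (Turaev \cite{Tur}; see also \cite[Section 1.4]{BT}.) Every smooth such embedding can be approximated in $C^k$, for any finite $k$, by finite compositions of H\'enon-like maps $(w,u)\mapsto(u+a,-w+P(u))$, with constants $a$ and polynomials $P$.
\item[(b)] (Berger and Turaev \cite[Propositions 2.1, 2.2 and Remark 2.3]{BT}, in the form used in the proof of their Theorem A.) There is a smooth such embedding $\mathring F$ with the following property. For finite $r\ge2$ and every such embedding $G$ that is $C^{r+8}$ close to $\mathring F$, there is a $C^r$ shear $S(w,u)=(w,u+\psi(w))$ for which $S\circ G$ has a stochastic island. This is a domain bounded by four invariant circles, in which every point has a positive maximal Lyapunov exponent.
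\end{enumerate}
H\'enon-like maps are planar circuits. Choosing $G$ by (a), we obtain a planar circuit $f=S\circ G$ and a bounded open set $\Lambda$ with $f(\Lambda)=\Lambda$. By Pesin's formula \cite{Pesin}, $f$ has positive Kolmogorov--Sinai entropy for the normalized area on $\Lambda$. Nothing else about $f$ will be used.

\begin{lemma}\label{lem:ent}
There are $c_0>0$ and $b\in C_c^\infty(\Lambda)$, $0\le b\le1$, such that the functions $b_l:=b\circ f^{-l}$ have the following property. For all large integers $T$ and all $\varepsilon\in[e^{-c_0T},1]$, one of the two coordinate vectors $\mathbf e$ of $\R^2$ satisfies
\begin{equation}\label{sens}
\frac1T\sum_{l=1}^T\frac1\varepsilon\int_0^\varepsilon\|b_l(\cdot+s\mathbf e)-b_l\|^2_{L^2(\R^2)}\dd s\ge c_0 .
\end{equation}
The left side does not change when $\mathbf e$ is replaced by $-\mathbf e$.
\end{lemma}

\begin{proof}
Some finite partition of $\Lambda$ has positive entropy. It is a join of two-set partitions, so by subadditivity some partition $\{P,\Lambda\setminus P\}$ has entropy $h_0>0$. With the normalized area as probability, the variables $Y_l=\mathbf 1_P\circ f^{-l}$ have Shannon entropy $\mathsf H(Y_1,\dots,Y_T)\ge h_0T$. All norms below are in $L^2(\R^2)$. Choose $b$ with $\|b-\mathbf 1_P\|\le h_0|\Lambda|^{1/2}/16$.

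Divide the plane into squares of side $\varepsilon$. Let $\Pi$ denote averaging over each square, and let $Z$ be the square that contains the random point. If $c_0\le h_0/5$ and $T$ is large, then $\mathsf H(Z)\le2\log(1/\varepsilon)+C\le h_0T/2$. Let $\pi_l$ be the probability that $Y_l$ differs from the indicator of $\{\Pi b_l>1/2\}$, which is a function of $Z$. The binary entropy of $\pi_l$ is at most $2\sqrt{\pi_l}$, so
\[
h_0T\le\mathsf H(Z)+2\sum_{l=1}^T\sqrt{\pi_l},\qquad\text{and hence}\qquad\frac1T\sum_{l=1}^T\sqrt{\pi_l}\ge\frac{h_0}4 .
\]
Chebyshev's inequality gives $\sqrt{\pi_l}\le2|\Lambda|^{-1/2}(\|b-\mathbf 1_P\|+\|b_l-\Pi b_l\|)$. With the Cauchy--Schwarz inequality we get $T^{-1}\sum_l\|b_l-\Pi b_l\|^2\ge h_0^2|\Lambda|/256$. Finally,
\[
\|b_l-\Pi b_l\|^2\le\frac1{2\varepsilon^2}\int_{[-\varepsilon,\varepsilon]^2}\|b_l(\cdot+s)-b_l\|^2\dd s
\le\frac4\varepsilon\sum_{\mathbf e}\int_0^\varepsilon\|b_l(\cdot+s\mathbf e)-b_l\|^2\dd s .
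\]
This proves \eqref{sens} with $c_0=\min(h_0/5,\,h_0^2|\Lambda|/2048)$.
\end{proof}

\section{The model problem}\label{sec:model}

We build one circuit that produces echoes of arbitrarily long duration. The variable $\zeta_1$ is a counter, which decides whether $f$ or $f^{-1}$ is applied to $\zeta_2$.

\subsection{The counter}
Put $I_0=[0,\frac14]$, $I_*=[\frac38,\frac58]$ and $I_1=[\frac34,1]$. Take eight copies of the unit square, with coordinates $(\xi,\eta)$. They are labelled by a sign $\pm$ and by one of four modes: $\mathsf d$ (down), $\mathsf u$ (up), and two waiting modes $\mathsf a,\mathsf b$. Define a map $\Gamma$ by the following rules. Rule 7 changes the sign and the others keep it.
\begin{center}
\begin{tabular}{clll}
\toprule
rule & source & image & new value of $(\xi,\eta)$\\
\midrule
1 & $\mathsf d$, $[0,1]\times I_0$ & $\mathsf d$, $I_0\times[0,1]$ & $(\xi/4,\,4\eta)$\\
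2 & $\mathsf d$, $[0,1]\times I_1$ & $\mathsf u$, $[0,1]\times I_1$ & $(\xi,\eta)$\\
3 & $\mathsf u$, $I_0\times[0,1]$ & $\mathsf d$, $I_1\times[0,1]$ & $(\xi+3/4,\,\eta)$\\
4 & $\mathsf u$, $I_1\times[0,1]$ & $\mathsf u$, $[0,1]\times I_0$ & $(4\xi-3,\,\eta/4)$\\
5 & $\mathsf u$, $I_*\times[0,1]$ & $\mathsf a$, $I_*\times[0,1]$ & $(\xi,\eta)$\\
6 & $\mathsf a$, $I_*\times[0,1]$ & $\mathsf b$, $I_*\times[0,1]$ & $(\xi,\eta)$\\
7 & $\mathsf b$, $I_*\times[0,1]$ & $\mathsf d$, $I_*\times[0,1]$ & $(\xi,\eta)$\\
\bottomrule
\end{tabular}
\end{center}
Place copy number $k$ in the $\zeta_1$ plane by $(w_1,u_1)=(2k,2k)+(1-\eta,\xi)$ if its mode is $\mathsf d$, and by $(w_1,u_1)=(2k,2k)+(\xi,\eta)$ otherwise. The fourteen sources $\mathcal R_1,\dots,\mathcal R_{14}$ then have pairwise disjoint projections on the $w_1$ axis. Their images have pairwise disjoint projections on the $u_1$ axis. On each source, $\Gamma$ is affine with determinant one. We number the sources so that $\mathcal R_{14}$ is the one with mode $\mathsf b$ and sign $+$.

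\begin{lemma}\label{lem:count}
For $m\ge1$ put $T_m=2^{m+2}$, and let $D_m$ be the rectangle $I_*\times4^{-m}I_1$ with mode $\mathsf d$ and sign $+$. All iterates of $\Gamma$ are defined and affine on $D_m$, and $\Gamma^{2T_m}$ is the identity there. The sets $D_{m,k}=\Gamma^k(D_m)$, for $m\ge1$ and $0\le k<2T_m$, are pairwise disjoint rectangles of area $4^{-m-2}$, with sides at least $4^{-m-1}$. The rectangle $D_{m,k}$ has sign $+$ exactly when $k<T_m$, and it lies in $\mathcal R_{14}$ exactly when $k=T_m-1$.
\end{lemma}

\begin{proof}
Put $P_i(\xi,\eta)=((\xi+3i)/4,\,4\eta)$ for $i=0,1$, and fix a point of $D_m$. To the vertex $(i_1,\dots,i_j)$ of the binary tree of depth $m$, assign the image of this point under $P_{i_j}\circ\dots\circ P_{i_1}$. Its first coordinate lies in $I_{i_j}$, or in $I_*$ at the root. Its second coordinate lies in $I_0$ if $j<m$, and in $I_1$ if $j=m$.

Rules 1, 3 and 4 are the maps $P_0$, $P_1P_0^{-1}$ and $P_1^{-1}$. They move to the first child, to the sibling and to the parent, while rule 2 turns around at a leaf. The orbit thus performs the depth-first traversal of the tree, which visits each of the $2^{m+1}-1$ vertices once in mode $\mathsf d$ and once in mode $\mathsf u$. It then passes through $\mathsf a$ and $\mathsf b$. After $T_m$ steps it is back at its starting point with the opposite sign.

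At depth $j$ the sides of the rectangle are $4^{-j-1}$ and $4^{j-m-1}$. A point of $D_{m,k}$ visits $\mathcal R_{14}$ precisely at the steps congruent to $T_m-1-k$ modulo $2T_m$. This determines $m$ and $k$, so the rectangles are disjoint.
\end{proof}

\subsection{The echo circuit}\label{sec:circuit}
Put $Q_j=\mathcal R_j\times\overline\Lambda$ and $Q=\bigcup_jQ_j$. Let $F_j$ be a circuit that equals $(\Gamma(\zeta_1),f^{\pm1}(\zeta_2))$ on $Q_j$, with the sign of $\mathcal R_j$. Write $\mathbf1=(1,1,1,1)$.

\begin{lemma}\label{lem:spread}
For all large $M$ there are circuits $F'$ and $F''$ such that, for every $j$,
\[
F'(\zeta)=F_j(\zeta)+jM\mathbf1\ \text{ for }\zeta\in Q_j,\qquad
F''(\zeta+jM\mathbf1)=\zeta\ \text{ for }\zeta\in F_j(Q_j).
\]
\end{lemma}

\begin{proof}
If the argument of a shear has disjoint ranges on finitely many compact sets, then $\psi$ can be given any constant value on each of them. We use this three times. First add $jM$ to $u_1$ on $Q_j$, with the argument $w_1$. Then add $jM$ to $w_1$ and $w_2$, with the argument $u_1+u_2=jM+\mathcal O(1)$. Then add $jM$ to $u_2$, with the argument $w_2$. For large $M$ this gives a circuit that translates each $Q_j$ by $jM\mathbf1$.

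Next, for $j=1,\dots,14$ in turn, apply the shears of $F_j$ conjugated by this translation. On the $j$th set their arguments are $jM+\mathcal O(1)$, or $2jM+\mathcal O(1)$ for \eqref{S3}, with bounds independent of $M$. We can therefore cut off each $\psi$ so that the other sets are not moved. This defines $F'$.

The sets $F_j(Q_j)$ are separated by $u_1$. Add $jM$ to $w_1$, then add $jM$ to $u_1$, then subtract $jM$ from $w_1$. The net effect is to add $jM$ to $u_1$, and we complete the translation by $jM\mathbf1$ as in the first paragraph. Let $F''$ be the inverse of this circuit.
\end{proof}

Fix such an $M>\operatorname{diam}\Lambda$. The \emph{echo circuit} $F$ consists of $F'$, then two \emph{test shears}, and then $F''$. The test shears are \eqref{S1} and \eqref{S2} with $i=2$ and $\psi=0$. They mark the places where the perturbation will act. We have $F=F_j$ on $Q_j$. At the test shears, points coming from $Q_j$ have $\zeta_2\in\overline\Lambda+(jM,jM)$. Thus both arguments are strictly larger for all points from $Q_{14}$ than for all points from $Q_1,\dots,Q_{13}$.

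\section{Proofs of the theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:real}}\label{sec:real}
We divide the argument as follows.
\begin{description}
\item[\it Step 1] identifies the shears with time shifts of one-dimensional motions in a uniform field.
\item[\it Step 2] produces each time shift by a separable potential.
\item[\it Step 3] switches between these potentials by a clock on which no force acts back.
\end{description}

\begin{proof}
{\it Step 1 (Coordinates).} Put $y=(x_1,\dots,x_4)$ and $U_*(y)=x_3+x_4$. For $i=1,2$ define
\[
\begin{aligned}
w_i&=x_i+x_{i+2}+\tfrac12(p_i+p_{i+2})^2, &\qquad u_i&=p_i,\\
\theta_i&=p_i-p_{i+2}, & H_i&=\tfrac12(p_i^2+p_{i+2}^2)+x_{i+2}.
\end{aligned}
\]
These equations can be solved successively for $p_i,p_{i+2},x_{i+2},x_i$. The only nonzero Poisson brackets are $\{w_i,u_i\}=\{\theta_i,H_i\}=1$ and their negatives. So we have global canonical coordinates. Let $\sigma$ consist of $\theta_1,H_1,\theta_2,H_2$ and all $x_k,p_k$ with $k\ge5$.

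For a unit vector $\nu\in\R^4$ put $g_\nu=\nu_3+\nu_4$ and $E_\nu=\frac12(\nu\cdot\dot y)^2+g_\nu\,\nu\cdot y$. The Hamiltonian flow of $E_\nu$ moves $s=\nu\cdot y$ in the potential $g_\nu s$ and freezes the orthogonal positions and momenta. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis. Direct substitution gives the following table, in which all coordinates not shown, including $\sigma$, are constant along the flow.
\begin{center}
\begin{tabular}{lllll}
\toprule
shear & $\nu$ & $E_\nu$ & flow of $E_\nu$ & time $\delta$\\
\midrule
\eqref{S1} & $\mathbf e_i$ & $u_i^2/2$ & $\dot w_i=u_i$ & $\psi(u_i)/u_i$\\
\eqref{S2} & $(\mathbf e_i+\mathbf e_{i+2})/\sqrt2$ & $w_i/2$ & $\dot u_i=-1/2$ & $-2\psi(w_i)$\\
\eqref{S3} & $(\mathbf e_1+\mathbf e_2)/\sqrt2$ & $u^2/4$ & $\dot w_1=\dot w_2=u/2$ & $2\psi(u)/u$\\
\bottomrule
\end{tabular}
\end{center}
Here $u=u_1+u_2$. In the region $u_1,u_2\ge1$, the energy $E_\nu$ is an increasing function of the argument, and $\delta$ is a $C^r$ function of $E_\nu$. In this region the shear is the flow of $E_\nu$ for the time $\delta(E_\nu)$.

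{\it Step 2 (The stages).} Let $F$ consist of the shears $S_1,\dots,S_N$. Conjugate them by a translation of $u_1$ and $u_2$, which we absorb in the coordinates, so that $u_1,u_2\ge1$ on $Q$ and on all sets $S_j\cdots S_1(Q)$. For $0\le j\le N$, let $\mathcal K_j$ be the compact set of states $(y,\dot y)$ with $\zeta\in S_j\cdots S_1(Q)$ and $|\theta_i|,|H_i|\le1$. Choose $R_0$ so that $|y|<R_0$ along all the arcs from Step 1 that realize $S_j$ on $\mathcal K_{j-1}$. Require also that $|y|<R_0$ for $|t|\le2$ along all motions in the potential $U_*$ that start in some $\mathcal K_j$.

Fix $j$, and let $\nu,\delta$ belong to $S_j$. Since $\nu$ is not parallel to $(0,0,1,1)$, we can complete it to an orthonormal basis by three vectors $\nu'$ with $g_{\nu'}\ne0$. Apply Lemma~\ref{lem:well} in each of the four directions, with the corresponding slope and with an interval that contains the corresponding energies on $\mathcal K_{j-1}$. If $g_\nu=0$, then $E_\nu\ge1/2$, so this is allowed. Use the function $\delta$ in the direction $\nu$, and zero in the other three. One large $L>6$ serves for all $j$ and all directions.

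Let $U_j(y)$ be the sum of the four wells. It equals $U_*$ for $|y|\le R_0$, and its motion separates. After the time $L$, the three components along the vectors $\nu'$ have returned to their initial states. The component along $\nu$ has completed one period and has moved for the additional time $\delta(E_\nu)$, which may be negative. By the choice of $R_0$, this additional arc lies where the well is linear. Hence the time $L$ map of $U_j$ acts on $\mathcal K_{j-1}$ as $S_j$, and it fixes $\theta_i$ and $H_i$.

Let $y(t)$ start in $\mathcal K_0$ and move in $U_j$ during the \emph{stage} $(j-1)L\le t\le jL$. Its state at the time $jL$ lies in $\mathcal K_j$. The second requirement on $R_0$ gives
\begin{equation}\label{away}
|y(t)|<R_0\qquad\text{whenever }\operatorname{dist}(t,L\mathbb Z)\le2 .
\end{equation}

{\it Step 3 (The clock).} Put $\tau=NL$ and $\Omega=2\pi/\tau$. Let the coordinates $x_k$, $k\ge5$, oscillate harmonically with frequency $\Omega$, and define the clock reading
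\[
\vartheta=\Omega^{-1}\arg(x_5+\mathrm ix_6)\in\R/\tau\mathbb Z .
\]
Let $\Sigma$ be a ball around the point with $x_5=1$, $p_6=\Omega$ and all other components of $\sigma$ zero. Take it so small that, for data in $\Sigma$, we have $|\theta_i|,|H_i|\le1$, and $|\vartheta(t)-t|<1$ and $x_5^2+x_6^2>1/4$ at all times.

Let $\phi_1,\dots,\phi_N$ be a smooth partition of unity on $\R/\tau\mathbb Z$ by translates of one function. We take $\phi_j=1$ on $[(j-1)L+1,jL-1]$, with support in $[(j-1)L-1,jL+1]$. Define
\begin{equation}\label{V}
V=\Theta\cdot\Big(\frac{\Omega^2}2\sum_{k\ge5}x_k^2+\sum_{j=1}^N\phi_j(\vartheta)U_j(y)\Big)+(1-\Theta)V_\infty .
\end{equation}
Here $V_\infty$ is smooth and equals $|x|$ for $|x|\ge1$. The cutoff $\Theta\in C_c^\infty(\R^{3n})$ vanishes near $\{x_5=x_6=0\}$ and equals one on $\{|x|\le R_1,\ x_5^2+x_6^2\ge1/4\}$. The radius $R_1$ exceeds $|x|$ at all positions allowed by the energy intervals of Step 2 and by oscillator data in $\Sigma$.

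Consider the path formed by $y(t)$ and the uncoupled oscillators. If $(j-1)L+2\le t\le jL-2$, then $\phi_j=1$ near $\vartheta(t)$, so the sum over $j$ in \eqref{V} is locally $U_j(y)$. At all other times, \eqref{away} shows that this sum and every $U_j$ are locally equal to $U_*(y)$. In both cases the sum exerts no force on the clock and exerts the force of the current stage on $y$. The path therefore solves $\ddot x=-\nabla V(x)$. At the time $\tau$ the oscillators have returned, and the state is $(F(\zeta),\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
Let $V$ be the potential \eqref{V} for the echo circuit $F$ and the set $Q$ of Section~\ref{sec:circuit}. Choose $R\ge1$ so that $\Theta$ is supported in $\{|x|<R\}$. Put $t_0=8\tau$, so that $t_m=2T_m\tau$. The plan is as follows.
\begin{description}
\item[\it Step 1] computes the effect of a thin bump on the wall of a test shear.
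\item[\it Step 2] selects the amplitude of the bump.
\item[\it Step 3] defines the observable.
\item[\it Step 4] compares the two autocorrelations.
\end{description}

\begin{proof}
{\it Step 1 (The perturbation).} Let $S_j$ be one of the two test shears, $\nu$ its direction and $U$ the well in this direction. Then $g_\nu\ge0$ and $\delta=0$. By the last paragraph of Section~\ref{sec:circuit}, there are numbers $E_-<E_+$ in the energy interval of $U$ such that, on entering this stage, $E_\nu\le E_-$ for orbits from $Q_1,\dots,Q_{13}$ and $E_\nu\ge E_+$ for orbits from $Q_{14}$. Fix a compact interval $\mathcal W$ of the wall on which $E_-<U<E_+$. Fix also a nonzero $q\in C_c^\infty((0,1))$ with $0\le q\le1$.

For small $\ell>0$, $[s_0,s_0+\ell]\subset\mathcal W$ and $0\le a\le\ell^{r+1}$, put
\begin{equation}\label{W}
W(x)=a\,\Theta(x)\,\phi_j(\vartheta)\,q_\ell(\nu\cdot y),\qquad q_\ell(s)=q\big((s-s_0)/\ell\big).
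\end{equation}
Then $\|W\|_{C^r}\le C\ell$, and $V+W$ is the potential \eqref{V} with $U$ replaced by $U+aq_\ell$. Orbits with energy at most $E_-$ do not reach the bump. Orbits with energy $E\ge E_+$ cross it twice in each period, and their period increases by
\[
\Delta_a(E)=\sqrt2\int_{\mathcal W}\Big((E-U-aq_\ell)^{-1/2}-(E-U)^{-1/2}\Big)\dd s .
\]
For small $\ell$, the function $E-U-aq_\ell$ lies between two positive constants on $\mathcal W$. So $\partial_a\Delta_a$ lies between two positive multiples of $\ell$.

For these orbits the stage now acts as the flow of $E_\nu$ for the short time $-\Delta_a(E_\nu)$, and this arc stays in $|y|<R_0$. By the table in Section~\ref{sec:real}, the stage subtracts $p_2\Delta_a$ from $w_2$, where $1\le p_2\le C$, or it adds $\Delta_a/2$ to $u_2$. After removing the translation by $14M\mathbf1$, it acts on $\overline\Lambda$ as a shear
\begin{equation}\label{h}
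h(\zeta_2)=\zeta_2+\psi_a(\zeta_2)\mathbf e,\qquad \psi_0=0,\qquad c_1\ell\le\partial_a\psi_a\le C_1\ell .
\end{equation}
Here $\mathbf e=(-1,0)$ for one test shear and $\mathbf e=(0,1)$ for the other. The constants $c_1,C_1>0$ can be chosen independently of $\ell$, $s_0$ and the test shear.

If $h(\zeta_2)\in\overline\Lambda$, the state at the end of the stage is again in $\mathcal K_j$. Then \eqref{away}, the later stages and the clock argument are unchanged. Consequently $\Phi_\tau^{V+W}=\Phi^V_\tau$ on $(Q_1\cup\dots\cup Q_{13})\times\Sigma$, while on $Q_{14}\times\Sigma$
\begin{equation}\label{kick}
\Phi^{V+W}_\tau(\zeta_1,\zeta_2,\sigma)=\big(\Gamma(\zeta_1),h(f(\zeta_2)),\sigma\big)\qquad\text{if }h(f(\zeta_2))\in\overline\Lambda .
\end{equation}

{\it Step 2 (The amplitude).} For a large integer $T$ put
\[
\ell=e^{-c_0T/(r+3)},\qquad\varepsilon=c_1\ell^{r+2},\qquad
\Lambda'=\{\zeta_2\in\Lambda:\operatorname{dist}(\zeta_2,\partial\Lambda)>C_1\ell^{r+2}\}.
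\]
Then $e^{-c_0T}\le\varepsilon\le1$, and $h(\Lambda')\subset\Lambda$ for all admissible $a$. Since $\Lambda$ is open and bounded, $|\Lambda\setminus\Lambda'|\to0$ as $T\to\infty$. Select the test shear whose vector $\mathbf e$ satisfies \eqref{sens}.

For $0\le s\le\varepsilon$, the function $|b_l(\cdot+s\mathbf e)-b_l|^2$ is at most one and vanishes outside $\Lambda\cup(\Lambda-s\mathbf e)$. Both $\Lambda$ and $\Lambda-s\mathbf e$ contain $\Lambda'$, so its integral outside $\Lambda'$ is at most $2|\Lambda\setminus\Lambda'|$. For large $T$, \eqref{sens} therefore holds with $L^2(\Lambda')$ and $c_0/2$.

By \eqref{h}, the substitution $s=\psi_a(\zeta_2)$ gives, for fixed $\zeta_2$ and any function $G\ge0$,
\[
\frac1{\ell^{r+1}}\int_0^{\ell^{r+1}}G\big(\psi_a(\zeta_2)\big)\dd a\ge\frac{c_1}{C_1}\,\frac1\varepsilon\int_0^\varepsilon G(s)\dd s .
\]
Take $G(s)=T^{-1}\sum_l|b_l(\zeta_2+s\mathbf e)-b_l(\zeta_2)|^2$ and integrate over $\Lambda'$. It follows that for each $s_0$ there is an amplitude $a$ with
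\begin{equation}\label{loss}
\frac1T\sum_{l=1}^T\int_{\Lambda'}|b_l\circ h-b_l|^2\dd\zeta_2\ge c_2:=\frac{c_0c_1}{2C_1}.
\end{equation}
Letting $s_0$ run through a grid of spacing $\ell$, we obtain $\lfloor|\mathcal W|/\ell\rfloor$ such perturbations with disjoint supports.

{\it Step 3 (The observable).} Fix a nonzero smooth function supported in the open unit square. Transplant it affinely to each $D_{m,k}$, and call the result $d_{m,k}$. Fix a nonzero $\chi\in C_c^\infty(\Sigma)$. For $0<\lambda\le4^{-r-1}$, to be chosen below, put
\[
A_m=\chi(\sigma)\,b(\zeta_2)\sum_{k=0}^{T_m-1}d_{m,k}(\zeta_1),\qquad A=\sum_{m\ge1}\lambda^mA_m .
\]
By Lemma~\ref{lem:count}, all terms have disjoint supports in one compact set, and
\[
\|A_m\|_{C^r}\le C4^{rm},\qquad\|A_m\|^2_{L^2(\mu^V)}\le CT_m4^{-m}=4C\,2^{-m}.
\]
Hence $A$ is $C^r$ with compact support. The constants $C,C_3,c_3,c_4$ below do not depend on $\lambda$ or $m$.

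{\it Step 4 (Comparison).} Let $A^-=\sum_{i\le m}\lambda^iA_i$ and $A^+=A-A^-$. During $2T_i$ steps, an orbit of $F$ from $D_{i,k}\times\overline\Lambda$ applies each of $f$ and $f^{-1}$ exactly $T_i$ times, and its counter returns. For $i\le m$ the number $T_i$ divides $T_m$. So the bijection $\Phi^V_{t_m}$ fixes the support of $A^-$ pointwise, and $A^-\circ\Phi^V_{t_m}=A^-$ everywhere. Therefore
\begin{equation}\label{small}
\|A\circ\Phi^V_{t_m}-A\|^2_{L^2(\mu^V)}\le4\|A^+\|^2_{L^2(\mu^V)}\le C_3\lambda^2(\lambda^2/2)^m .
\end{equation}

Now let $W$ be any of the perturbations of Step 2 for $T=T_m$. Let $0\le k<T_m$ and $l=T_m-k$. A counter that starts in $D_{m,k}$ makes $l$ steps with sign $+$, the last of them from $\mathcal R_{14}$. It then makes $T_m$ steps with sign $-$ and $k$ steps with sign $+$, none of them from $\mathcal R_{14}$. By \eqref{kick},
\[
\Phi^{V+W}_{t_m}(\zeta_1,\zeta_2,\sigma)=\big(\zeta_1,\,f^{-l}hf^l(\zeta_2),\,\sigma\big)\qquad\text{on }D_{m,k}\times f^{-l}(\Lambda')\times\Sigma .
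\]
By \eqref{ratio}, $\mu^{V+W}$ is bounded below on $Q\times\Sigma$ by a fixed positive constant. We integrate over the displayed sets only, change variables by $f^l$ and use \eqref{loss}. This gives
\begin{equation}\label{large}
\|A\circ\Phi^{V+W}_{t_m}-A\|^2_{L^2(\mu^{V+W})}\ge c_3\lambda^{2m}4^{-m}\sum_{l=1}^{T_m}\int_{\Lambda'}|b_l\circ h-b_l|^2\dd\zeta_2\ge c_4(\lambda^2/2)^m .
\end{equation}

Fix $\lambda$ with $C_3\lambda^2\le c_4/2$. Then \eqref{echo}, \eqref{ratio}, \eqref{small} and \eqref{large} yield
\[
\CC^V_{AA}(t_m)-\CC^{V+W}_{AA}(t_m)\ge\tfrac14c_4(\lambda^2/2)^m-C\ell .
\]
The first term is a constant times a power of $t_m$, while $\ell$ is exponentially small in $t_m$. The theorem follows with any $\kappa>\log_2(2/\lambda^2)$ and any positive $c<c_0/(2\tau(r+3))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}

\begin{proof}
Run the estimator on $V$. Its at most $2J$ evaluation points meet at most $2J$ of the disjoint supports in Theorem~\ref{thm:main}. So there is one perturbation $W$ whose support is met with probability at most $2Je^{-ct_m}$. Both $V$ and $V+W$ belong to $\mathcal P$.

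By \eqref{ratio}, the Gibbs samples for $V$ and $V+W$ can be coupled so that they all agree except with probability $CJe^{-ct_m}$. Use the same internal randomness in both runs. If the samples agree and the run on $V$ avoids the support of $W$, the two runs are identical. Hence
\[
\big|\E_V[\widehat\CC]-\E_{V+W}[\widehat\CC]\big|\le CJe^{-ct_m}\le Ce^{-ct_m/2}.
\]
Together with \eqref{main}, this shows that one of the two potentials has an error of at least $\frac12(t_m^{-\kappa}-Ce^{-ct_m/2})$. This proves \eqref{lower}.

For the second assertion, note that $v_e=(1-\chi_0)|x|$ is the same for all members of $\mathcal P$. The functions $v=\chi_1\tilde V$ are bounded in $C^r$ and have a common compact support, so
\[
|\widehat v(\omega)|\langle\omega\rangle\le C\langle\omega\rangle^{1-r}\le C\rho(\omega).
\]
With the normalization $v(x)=\int\widehat v(\omega)e^{\mathrm i\omega\cdot x}\dd\omega$, we also have $\int|\widehat v|\langle\omega\rangle\dd\omega\ge\|v\|_{L^\infty}\ge R$. Finally, $\rho$ has a finite fourth moment. These facts bound all the quantities \eqref{hyp}. The number $\bar\CC_{AA}(t_m)$ depends on $\tilde V$ only through the data, and its modulus is at most $\|A\|_{L^\infty}^2$. So it is an estimator with budget $J$.
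\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
The factor $t^{-\kappa}$ came from the small rectangles of the counter. We replace the counter by a coordinate that advances along a track.

\begin{proof}
{\it Step 1 (The track).} Carry out Steps 1 and 2 of Section~\ref{sec:real} with $y=(x_2,x_4)$ only. Do so for the planar circuits $f$ and $f^{-1}$ on $\overline\Lambda$ and for the two test shears. This gives finitely many stage potentials on $\R^2$. The variable $\sigma$ now consists of $\theta_2,H_2$ and all $x_k,p_k$ with $k\notin\{1,2,4\}$.

Apply Lemma~\ref{lem:well} also with $g=0$, $R_0\ge6$, $I=[\frac12,2]$ and $\delta(E)=(2E)^{-1/2}$, using the same large $L$ throughout. The resulting well $U^{\rm tr}$ has the time $L$ map $(x_1,p_1)\mapsto(x_1+1,p_1)$ on $D=[-\frac14,\frac14]\times[1,2]$. In stage $j\in\mathbb Z$ let $x_1$ move in $U^{\rm tr}(x_1-j+1)$. If $(x_1-j,p_1)\in D$ at the time $jL$ for one $j$, then this holds for all later $j$. Moreover $|x_1(t)-t/L|\le R_2$ for a constant $R_2$. For $|t-jL|\le2$, the particle is in the flat part of both adjacent wells.

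Pad the circuits $f$ and $f^{-1}$ with test shears to a common length $N>4(R_2+1)$, so that both kinds of test shear occur at the end. Put $\tau=NL$. Call the stages $(k-1)N+1,\dots,kN$ the $k$th \emph{cycle}. Choose the stage potentials $U_j$, $j\in\mathbb Z$, so that cycle $k$ performs $f^{-1}$ if $T<k\le2T$, and $f$ otherwise.

{\it Step 2 (The potential).} Take the clock and the ball $\Sigma$ as in Section~\ref{sec:real}, and regard the $\phi_j$, $j\in\mathbb Z$, as a partition of unity on $\R$. Where $\vartheta$ has a lift $\tilde\vartheta\in\R$ with $|\tilde\vartheta/L-x_1|<N/2$, this lift is unique and smooth. Along the paths of Step 1 it is within distance one of $t$, and $|\tilde\vartheta/L-x_1|<N/4$. Put
\[
V_T=\Theta\cdot\Big(\frac{\Omega^2}2\sum_{k\ne1,2,4}x_k^2+\sum_{j\in\mathbb Z}\phi_j(\tilde\vartheta)\big(U^{\rm tr}(x_1-j+1)+U_j(x_2,x_4)\big)\Big)+V^{\rm out}_T .
\]
Here $\Theta=\Theta_1(\tilde\vartheta/L-x_1)\,\Theta_2(x_2,\dots,x_{3n})$. The function $\Theta_1\in C_c^\infty((-N/2,N/2))$ equals one on $[-N/4,N/4]$, and $\Theta_2$ is a cutoff like the one in \eqref{V}. The term $V_T^{\rm out}$ is a fixed mollification of the distance to the cylinder
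\[
[-R_3,\,3NT+R_3]\times\{|(x_2,\dots,x_{3n})|\le R_3\}.
\]
We take $R_3$ independent of $T$ and so large that this term vanishes near the paths for $0\le t\le3T\tau$.

The first term of $V_T$ is bounded in $C^r$ uniformly in $T$, since it is assembled from translates of finitely many pieces. So $\|\nabla V_T\|_{C^{r-1}}\le C$, and $\int e^{-\beta V_T}\dd x$ lies between two positive multiples of $T$. The argument of Step 3 in Section~\ref{sec:real} shows that the paths solve $\ddot x=-\nabla V_T(x)$ for $0\le t\le3T\tau$.

Define $W_T$ by \eqref{W}, with $\tilde\vartheta$ in place of $\vartheta$, for a test shear at the end of cycle $T$. Take for $\mathcal W$ a part of the wall that lies below the whole energy interval, which is possible by Lemma~\ref{lem:well}(iii). Steps 1 and 2 of Section~\ref{sec:main} apply unchanged. They give a choice with $\|W_T\|_{C^r}\le C\ell$ that inserts, at the end of cycle $T$, a shear $h$ satisfying \eqref{loss}.

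{\it Step 3 (Comparison).} Fix nonzero smooth functions $d$ and $\chi$ with supports in $D$ and $\Sigma$, and put
\[
A=\chi(\sigma)b(\zeta_2)\sum_{k\in\mathbb Z}d(x_1-kN,p_1),\qquad
B_T=\chi(\sigma)b(\zeta_2)\sum_{k=0}^{T-1}d(x_1-kN,p_1).
\]
An orbit from the $k$th term of $B_T$ runs through the cycles $k+1,\dots,k+2T$ in the time $2T\tau$. It adds $2TN$ to $x_1$ and restores $p_1$ and $\sigma$. Without the perturbation it also restores $\zeta_2$. With the perturbation it maps $\zeta_2\in f^{-l}(\Lambda')$ to $f^{-l}hf^l(\zeta_2)$, where $l=T-k$.

On the support of $B_T$ the total energy is $H_2+p_1^2/2$ plus the oscillator energies. It depends neither on $\zeta_2$ nor on $k$. So there is a number $\alpha_T$, lying between two positive constants, such that
\[
\CC^{V_T}_{AB_T}(2T\tau)=\alpha_T\int b^2\dd\zeta_2,\qquad
\CC^{V_T+W_T}_{AB_T}(2T\tau)=\frac{\alpha_T}T\sum_{l=1}^T\int_{\Lambda'}b_l\,(b_l\circ h)\dd\zeta_2+o(1).
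\]
The remainder is $\mathcal O(\ell+|\Lambda\setminus\Lambda'|)$. It accounts for \eqref{ratio} and for the points with $\zeta_2\notin f^{-l}(\Lambda')$. Since $h$ preserves area,
\[
\int_{\Lambda'}b_l\,(b_l\circ h)\dd\zeta_2\le\int b^2\dd\zeta_2-\frac12\int_{\Lambda'}|b_l\circ h-b_l|^2\dd\zeta_2 .
\]
By \eqref{loss}, the two correlations differ by at least $\alpha_Tc_2/2-o(1)$.
\end{proof}

\begin{remark}
For the potential of Theorem~\ref{thm:main}, the instability is generic among observables. Choose one perturbation $W_m$ for each large $m$. The bilinear forms
\[
(A,B)\mapsto t_m^{\kappa+1}\big(\CC^V_{AB}(t_m)-\CC^{V+W_m}_{AB}(t_m)\big)
\]
are not uniformly bounded on the Banach space of functions with finite $C^r$ norm. By the Banach--Steinhaus argument they are unbounded at a residual set of pairs $(A,B)$. For every such pair, the two correlations differ by at least $t_m^{-\kappa-1}$ for infinitely many $m$.
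\end{remark}

\begin{remark}
With the weights $\lambda^{m^2}$ in place of $\lambda^m$, the proof of Theorem~\ref{thm:main} gives an observable $A\in C_c^\infty$ and the lower bound $\exp(-\kappa(\log t_m)^2)$. The potential has only finite smoothness because the shear supplied by \cite{BT} does. We do not treat $r=\infty$ or $n=1$.
\end{remark}

\begin{remark}
The results concern the worst case. They say nothing about typical potentials, about pair interactions, or about a prescribed observable such as a momentum. They show that an algebraic rate beyond logarithmic times requires an assumption of a different kind from \eqref{hyp}, one that rules out echoes.
\end{remark}

\end{document}
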